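# A short proof of the convergence of the central path for an L^∞-functional with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prüfert and Schiela applied barrier methods of order $q\ge1$ to the minimization of a maximum-norm functional with quadratic control cost, governed by a linear elliptic PDE in dimension at most three and by pointwise state constraints. Under a Slater condition they proved that the central path converges at the rate $\sqrt\mu$. We prove this by comparing the barrier minimizer with one explicit feasible point, without optimality conditions, adjoint states or multipliers. The estimates for the state hold for all $\mu>0$. The estimate for the control holds for all $\mu>0$ if $q=1$, and on every bounded range of $\mu$ if $q>1$. An example shows that this last restriction, which the original statement omits, is necessary.

AMS MSC: 90C51, 49M05

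Keywords: optimal control, maximum norm, state constraints, barrier methods, central path

## 1 Introduction

This note concerns the error made when the pointwise constraints of an optimal control problem with an $L^\infty$-functional are replaced by a barrier term. Following Grund and Rösch [5], the maximum norm can be written as a scalar unknown together with two further state constraints. Prüfert and Schiela [9] applied logarithmic and rational barriers to the resulting problem. Their main result, [9, Theorem 4.8], bounds the errors in the control and in the state by multiples of $\sqrt\mu$, where $\mu$ is the barrier parameter.

The substance of that theorem is a bound of order $\mu$ for the error in the objective. For the logarithmic barrier and finitely many constraints this is the classical duality gap estimate (cf. e.g. [2, Section 11.2]). Distance estimates for logarithmic and inverse barriers can be found in [6]. In function space the barrier minimizer may touch the bounds on a null set, and the multipliers may then be measures. Schiela [10] developed a theory for this situation, and gradient constraints were treated in [11]. More recently, Azmi and De Marchi [1] studied inexact methods for nonsmooth problems, with rates for power barriers under additional assumptions on the path.

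The proof in [9] builds on [10]. It describes the subdifferential of the barrier in a space of measures, derives an optimality system, and bounds the multipliers uniformly. It then combines $L^1$-bounds for negative powers of the constraint functions with a decomposition of the domain that removes the singular parts of the multipliers.

We replace these steps by the tangent inequality for a convex function of one variable. It is applied at a convex combination of the barrier minimizer, the solution and a Slater point. Two familiar ideas are involved. Shifting the solution towards an interior point is a standard device; see [3, Section 3.2] for a recent account. Taking the derivative at the test point rather than at the minimizer is in the spirit of Minty's lemma [7]. Our contribution is to combine them in Lemma 4.1, which treats all barrier orders at once. The final passage from the objective to the control and the state is the usual strong convexity argument, as in [9].

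One point in the statement needs correction. Theorem 4.8 of [9] is formulated for all $\mu>0$, although the uniform bounds preceding it [9, Theorem 4.1, Lemma 4.3] concern bounded $\mu$. For rational barriers, the constant in the control estimate must in general depend on an upper bound for $\mu$. We prove an estimate valid for all $\mu>0$ that makes this dependence explicit. Convergence as $\mu\to0$ is unaffected.

Section 2 states the problem, and Section 3 introduces the barrier problems and shows that they are solvable. The convergence proof is in Section 4. Section 5 contains the example for large $\mu$, which is not needed for the proof.

## 2 Problem setting

Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded Lipschitz domain with boundary $\Gamma$ and measure $|\Omega|$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_\infty$ for that of $L^\infty(\Omega)$ and $C(\overline\Omega)$. Given $\kappa>0$, $y_d\in L^\infty(\Omega)$ and $y_a,y_b\in C(\overline\Omega)$, the problem is

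$$\min\ \|y-y_d\|_\infty+\frac\kappa2\|u\|^2\qquad\text{subject to}\qquad y_a\le y\le y_b,$$

where $u\in L^2(\Omega)$ and $y\in H^1(\Omega)$ are related by

$$\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_iv\,\partial_jy+a_0yv\Big)dx+\int_\Gamma\alpha yv\,ds=\int_\Omega uv\,dx\qquad\forall v\in H^1(\Omega).\tag{1}$$

The coefficients are bounded and measurable, and $(a_{ij})$ is uniformly elliptic. We assume that the bilinear form is coercive on $H^1(\Omega)$, as is also used in [9]. This holds, for instance, if $a_0\ge0$, $\alpha\ge0$, and $a_0>0$ on a set of positive measure.

The only property of (1) needed for convergence is that its solution operator

$$S:L^2(\Omega)\to C(\overline\Omega),\qquad u\mapsto y,$$

is linear and bounded. For $N=1$ this follows from the Lax–Milgram theorem and $H^1(\Omega)\hookrightarrow C(\overline\Omega)$. For $N=2,3$ it is the case $p=2$ of a standard regularity result [8, Theorem 3.14(iv)]: if $N\ge2$, $p>N/2$ and (1) is uniquely solvable, then $\|y\|_{C^{0,\gamma}}\le c\|u\|_{L^p}$ with constants $\gamma,c>0$ independent of $u$.

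As in [9], we impose the Slater condition that some $\hat u\in L^2(\Omega)$ and $\delta>0$ satisfy

$$y_a+\delta\le S\hat u\le y_b-\delta.\tag{2}$$

To remove the maximum norm from the objective, let $z=(d,u)\in Z:=\mathbb R\times L^2(\Omega)$. Define continuous affine maps $g_i:Z\to L^\infty(\Omega)$ by

$$g_1(z)=Su-y_a,\quad g_2(z)=y_b-Su,\quad g_3(z)=d+Su-y_d,\quad g_4(z)=d-Su+y_d.$$

The conditions $g_3,g_4\ge0$ say that $d\ge\|Su-y_d\|_\infty$. The problem therefore becomes

$$\min_{z\in Z_{ad}}\ j(z):=d+\frac\kappa2\|u\|^2,\qquad Z_{ad}:=\{z\in Z:\ g_i(z)\ge0\text{ a.e.},\ i=1,\dots,4\}.\tag{P}$$

The set $Z_{ad}$ is closed and convex. By (2), the point $\hat z:=(\|S\hat u-y_d\|_\infty+\delta,\ \hat u)$ satisfies

$$g_i(\hat z)\ge\delta\quad\text{a.e.},\qquad i=1,\dots,4.\tag{3}$$

For $z=(d,u)$ and $z'=(d',u')$ the parallelogram law gives

$$j(z)+j(z')-2j\Big(\frac{z+z'}2\Big)=\frac\kappa4\|u-u'\|^2.\tag{4}$$

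## 3 The barrier problems

**Barrier functionals.** Fix a real number $q\ge1$. For $\mu>0$ and $s>0$ put

$$\phi(s):=\begin{cases}-\mu\ln s,&q=1,\\[2pt]\dfrac{\mu^q}{(q-1)s^{q-1}},&q>1,\end{cases}$$

and let $\phi(0):=+\infty$. On $(0,\infty)$ this function is decreasing and strictly convex, and in both cases $\phi'(s)=-\mu^qs^{-q}$. For $z\in Z_{ad}$ define

$$b(z):=\sum_{i=1}^4\int_\Omega\phi(g_i(z))\,dx,\qquad F_\mu(z):=j(z)+b(z).$$

Let $R:=\|y_b-y_a\|_\infty>0$. Since $g_1+g_2=y_b-y_a$ and $g_3+g_4=2d$, every $z\in Z_{ad}$ satisfies

$$d\ge0,\qquad\phi(g_i(z))\ge\phi(R+2d)\quad\text{a.e.}\tag{5}$$

In particular, $b$ is well defined with values in $\mathbb R\cup\{+\infty\}$.

**The central path.** For completeness we include the standard existence argument.

**Theorem 3.1.** *(Existence of minimizers) Under the assumptions of Section 2, $j$ has a unique minimizer $z^*=(d^*,u^*)$ on $Z_{ad}$, and $d^*=\|Su^*-y_d\|_\infty$. For each $\mu>0$, $F_\mu$ has a unique minimizer $z_\mu=(d_\mu,u_\mu)$ on $Z_{ad}$. The value $b(z_\mu)$ is finite, and hence $g_i(z_\mu)>0$ a.e.*

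*Proof.* A proper, convex, lower semicontinuous and coercive functional on a closed convex subset of a Hilbert space attains its minimum [4, Proposition II.1.2]. The functional $j$ clearly has these properties on $Z_{ad}$. The functional $F_\mu$ is convex, and it is finite at $\hat z$. It is coercive by (5), because $\phi(R+2d)/d\to0$ as $d\to\infty$. If $z_n\to z$ in $Z_{ad}$, then $\phi(g_i(z_n))\to\phi(g_i(z))$ a.e., with a common constant lower bound by (5). Fatou's lemma gives lower semicontinuity.

By (4) and the convexity of $b$, two minimizers of either functional have the same control. For a fixed control $u$, $j$ is minimal only at $d=\|Su-y_d\|_\infty$, and $F_\mu$ is strictly convex in $d$ where it is finite. This proves uniqueness and the formula for $d^*$. □

We write $y^*:=Su^*$ and $y_\mu:=Su_\mu$.

## 4 Convergence of the central path

On moving from $z_\mu$ halfway to another feasible point, no constraint function loses more than half of its value. This limits the increase of the barrier, however close $z_\mu$ is to the bounds.

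**Lemma 4.1.** *(Comparison estimate) Under the assumptions of Section 2, for all $\mu>0$ and $0<t\le1$,*

$$j(z_\mu)-j(z^*)\le t\,\big(j(\hat z)-j(z^*)\big)+8|\Omega|\,\mu^q\Big(\frac2{t\delta}\Big)^{q-1}.\tag{6}$$

*Proof.* Consider the convex combination

$$w:=\tfrac12\big(z_\mu+(1-t)z^*+t\hat z\big)\in Z_{ad}.$$

For each $i$ and almost every $x$, the numbers $s:=g_i(z_\mu)(x)>0$ and $r:=g_i(w)(x)$ satisfy $2r\ge s+t\delta$, by (3) and $g_i(z^*)\ge0$. Hence $s-r\le r$ and $r\ge t\delta/2$. Since $\phi$ lies above its tangent at $r$,

$$\phi(r)-\phi(s)\le\frac{\mu^q}{r^q}(s-r)\le\frac{\mu^q}{r^{q-1}}\le\mu^q\Big(\frac2{t\delta}\Big)^{q-1}.$$

Integrate over $\Omega$ and sum over $i$. From $F_\mu(z_\mu)\le F_\mu(w)$ and the convexity of $j$ we obtain

$$j(z_\mu)\le j(w)+b(w)-b(z_\mu)\le\tfrac12\big(j(z_\mu)+(1-t)j(z^*)+tj(\hat z)\big)+4|\Omega|\,\mu^q\Big(\frac2{t\delta}\Big)^{q-1}.$$

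Rearranging gives (6). □

**Theorem 4.2.** *(Convergence of the central path) Let the assumptions of Section 2 hold, let $q\ge1$, and set*

$$C:=j(\hat z)-j(z^*)+8|\Omega|(2/\delta)^{q-1},\qquad c_u:=2\sqrt{C/\kappa},\qquad c_y:=\max\{c_u\|S\|_{L^2\to C},\,R\}.$$

*Then for all $\mu>0$*

$$\|u_\mu-u^*\|\le c_u\max\{1,\mu\}^{(q-1)/2}\sqrt\mu,\tag{7}$$

$$\big|\,\|y_\mu-y_d\|_\infty-d^*\big|\le\|y_\mu-y^*\|_\infty\le c_y\sqrt\mu.\tag{8}$$

*In particular, $\|u_\mu-u^*\|/\sqrt\mu$ is bounded on every bounded interval $(0,\mu_0]$, and on all of $(0,\infty)$ if $q=1$.*

*Proof.* The midpoint of $z_\mu$ and $z^*$ is feasible, so its objective value is at least $j(z^*)$. Thus (4) and Lemma 4.1 with $t=\min\{\mu,1\}$ give

$$\frac\kappa4\|u_\mu-u^*\|^2\le j(z_\mu)-j(z^*)\le C\max\{\mu,\mu^q\},$$

which is (7).

The first inequality in (8) is the triangle inequality, since $d^*=\|y^*-y_d\|_\infty$. For $\mu\le1$ the second follows from (7) and the boundedness of $S$. For $\mu>1$ it holds because both states lie between $y_a$ and $y_b$. □

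**Remark 4.3.** If $q>1$, then $b\ge0$, and comparison with the shifted point $(1-t)z^*+t\hat z$ alone also gives an objective error of order $\mu$. For $q=1$ that comparison gives only $O(\mu|\ln\mu|)$ as $\mu\to0$. Including $z_\mu$ in $w$ removes the logarithm and makes a distinction of cases unnecessary.

## 5 An example for large barrier parameters

We show that for every $q>1$ the factor $\max\{1,\mu\}^{(q-1)/2}$ in (7) cannot be dropped, and that its exponent cannot be lowered.

**Example 5.1.** Let $\Omega=(0,\pi)$, $a_{11}=a_0=1$, $\alpha=0$ and $\kappa=2$. Then (1) is the Neumann problem for $-y''+y=u$. Put

$$c_k:=\frac1{4\,k!},\qquad n_k:=2^{k!},\qquad h(x):=\sum_{k\ge1}c_k\cos(n_kx),$$

and choose $y_d=h$, $y_a=h-1$, $y_b=h+1$. Since $\sum_kc_k<1/2$, these functions are continuous, and (2) holds with $\hat u=0$ and $\delta=1/2$. The data satisfy the assumptions of Section 2 and those of [9].

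**Proposition 5.2.** *In Example 5.1 let $q>1$. There is a sequence $\mu_k\to\infty$ such that $\mu_k^{-\beta}\|u_{\mu_k}-u^*\|\to\infty$ for every $\beta<q/2$, and in particular for $\beta=1/2$.*

*Proof.* For real numbers $|e|<a$ let

$$D(a,e):=\phi(a+e)+\phi(a-e)-2\phi(a)=\int_0^{|e|}(|e|-\tau)\big(\phi''(a+\tau)+\phi''(a-\tau)\big)\,d\tau.$$

The function $\phi''(s)=q\mu^qs^{-q-1}$ is positive, convex and decreasing. These three properties give, in turn,

$$\begin{aligned}D(a,e)&\ge0&&\text{for }|e|<a,\\ D(1,e)&\ge q\mu^qe^2&&\text{for }|e|<1,\\ D(a,e)&\le2^{q+1}q\mu^qe^2&&\text{for }a\ge1,\ |e|\le\tfrac12.\end{aligned}\tag{9}$$

With $e=Su-h$ the four constraint functions are $1\pm e$ and $d\pm e$. Whenever they are positive a.e.,

$$F_\mu(d,u)=d+\|u\|^2+2\pi\big(\phi(1)+\phi(d)\big)+\int_0^\pi\big(D(1,e)+D(d,e)\big)\,dx.\tag{10}$$

Let $v_k:=\sum_{l\le k}c_l(1+n_l^2)\cos(n_lx)$. Then $Sv_k$ is the $k$-th partial sum of $h$, and

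$$\|v_k\|_\infty\le n_k^2,\qquad\|Sv_k-h\|_\infty\le2c_{k+1}\le\tfrac12.$$

Hence $(d_\mu+1,v_k)$ is strictly feasible. Insert (10) into $F_\mu(z_\mu)\le F_\mu(d_\mu+1,v_k)$. Using (9) and $\phi(d_\mu+1)\le\phi(d_\mu)$, we find

$$q\mu^q\|y_\mu-h\|^2\le1+\pi n_k^4+2^{q+4}\pi q\,\mu^qc_{k+1}^2.$$

Define $\mu_k$ by $\mu_k^q=n_k^4/c_{k+1}^2$. Then $\|y_{\mu_k}-h\|=O(c_{k+1})=o(c_k)$. Testing (1) with $\cos(n_kx)$ gives

$$\int_0^\pi u_{\mu_k}\cos(n_kx)\,dx=(1+n_k^2)\int_0^\pi y_{\mu_k}\cos(n_kx)\,dx=(1+n_k^2)\,c_k\Big(\frac\pi2+o(1)\Big).$$

Since $\|\cos(n_k\,\cdot)\|=\sqrt{\pi/2}$, the Cauchy–Schwarz inequality yields, for large $k$,

$$\|u_{\mu_k}\|\ge c_kn_k^2=c_kc_{k+1}\,\mu_k^{q/2}.$$

Finally, $\mu_k\ge2^{4\,k!/q}$, whereas $c_kc_{k+1}=1/(16\,k!\,(k+1)!)$. So $c_kc_{k+1}\mu_k^\varepsilon\to\infty$ for every $\varepsilon>0$. As $u^*$ does not depend on $k$, the assertion follows. □

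## Conclusions and Outlook

Under the Slater condition, the rate $\sqrt\mu$ as $\mu\to0$ follows from one comparison of function values, for every barrier order $q\ge1$ and with explicit constants. The optimality system of [9] remains the basis for computing the central path, but the error estimate does not depend on it.

The proof of Lemma 4.1 uses only that the objective is convex, that the constraint functions are pointwise concave on a set of finite measure, and that a uniform Slater point is available. It therefore carries over to other problems with these properties, provided that the minimizers exist and the barrier is finite at the barrier minimizer.

## References

[1] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[2] S. Boyd and L. Vandenberghe. *Convex Optimization.* Cambridge University Press, 2004.

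[3] A. De Marchi, Y. Malitsky, and A. B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.

[4] I. Ekeland and R. Témam. *Convex Analysis and Variational Problems.* SIAM, 1999.

[5] T. Grund and A. Rösch. Optimal control of a linear elliptic equation with a supremum norm functional. *Optim. Methods Softw.*, 15:299–329, 2001.

[6] A. F. Izmailov and M. V. Solodov. A note on error estimates for some interior penalty methods. In *Recent Advances in Optimization.* Springer, 2006.

[7] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[8] R. Nittka. Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations*, 251:860–880, 2011. Numbering as in arXiv:0906.5285.

[9] U. Prüfert and A. Schiela. The minimization of an $L^\infty$-functional subject to an elliptic PDE and state constraints. ZIB Report, Zuse Institute Berlin, version of June 3, 2008. Journal version: *ZAMM*, 89(7):536–551, 2009. Numbering as in the report.

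[10] A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20(2):1002–1031, 2009.

[11] A. Schiela and W. Wollner. Barrier methods for optimal control problems with convex nonlinear gradient state constraints. *SIAM J. Optim.*, 21(1):269–286, 2011.
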